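# A Cube-Root Law for Population-Based Parallel Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the speed-up that a large population can bring to policy search is determined up to logarithmic factors. In each round, every learner fits a critic, with bounded Bellman error, to a temporal-difference target chosen by a chief. Consider discounted Markov decision processes (MDPs) with $S$ states and effective horizon $H$, and errors of order $1/H$, the level that approximate value iteration tolerates. The optimal number of rounds is shown to be $\widetilde\Theta(\min\{H,S^{1/3}\})$ for every polynomial population of at least $S^{1/3}$ learners. The lower bound holds for randomized schemes and two actions. The matching scheme is deterministic, works for any number of actions, and spreads the critics of the learners instead of their policies. With one learner it uses $\widetilde O(\sqrt S)$ Bellman backups, improving the previous $\widetilde O(S)$ bound even for exact backups. For deterministic schemes and long horizons, $S^{1/3}$ is also the population size needed for the full speed-up.

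## 1 Introduction

Many reinforcement learning (RL) methods train several learners at once and let a chief combine their findings periodically. Population-based training copies the best learner (Jaderberg et al., 2017). The P3S scheme of Jung et al. (2020) attracts the other policies softly toward the best one while keeping them spread out. P3S is motivated by faster search, but its theorem concerns improvement within one update period. This leaves open how many periods a population can save, how large the population should be, and what should be spread across it.

We study these questions in a model that includes the idealized critics of the P3S analysis. There are two natural benchmarks. Value iteration needs $\widetilde O(H)$ rounds, where $H=1/(1-\gamma)$. The fixed-point algorithm of Chen et al. (2025) needs $\widetilde O(S)$ exact backups, with only logarithmic dependence on $H$. When critics are inexact, a polynomial population that merely evaluates different policies cannot beat $\min\{H,S\}$ by more than a logarithmic factor, whether it uses copying or soft attraction.

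We show that a population of different *critics* does much better. Let $\delta$ be the Bellman error of a critic and let $\xi=H\delta$. Then $N$ learners can solve every MDP in
$$\widetilde O\Big(\min\Big\{H,\ 1+\sqrt{S/N}+(S\xi^2)^{1/3}\Big\}\Big)$$
rounds. We also prove that no scheme with polynomially many learners avoids the cube-root term. Throughout, $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(SHN/\varepsilon)$, where $\varepsilon$ is the target accuracy.

These are oracle-complexity results. The chief sees critics but not raw transitions, errors are worst-case, and the chief's computation is unrestricted. We do not claim polynomial running time.

## 2 Background and Related Works

**Parallel RL.** Theory for parallel learners has mainly addressed exploration, through sample speed-ups (Cisneros-Velarde et al., 2022) or the number of deployments (Huang et al., 2022). Here every critic is accurate at every state-action pair, so the remaining obstacle is the sequential nature of the search.

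**Dynamic Programming.** Our error model is the sup-norm model of approximate dynamic programming (Bertsekas & Tsitsiklis, 1996). The rate $\gamma^T$ is known to be unimprovable, for $T$ up to order $S$, by first-order value iteration (Goyal & Grand-Clément, 2023) and by policy mirror descent (Johnson et al., 2023). Those bounds restrict the update rule, whereas ours do not.

**Max-Norm Contractions.** Chen et al. (2025) find an $\varepsilon$-fixed point in dimension $S$ with $O(S\log(1/\varepsilon))$ queries, using balanced points. This is the closest upper bound known to us. Soleymani & Farina (2026) gave a quasipolynomial-time algorithm, and Fearnley (2026) presents a polynomial-time algorithm due to OpenAI. Three devices used below appear in the latter: experts that name values on a few coordinates, a point minimizing their weighted loss, and feedback from the direction toward a better auxiliary point. We add a way to obtain the auxiliary point from $O(\log H)$ backups, and a potential with memory that absorbs critic errors. Together they make the number of backups sublinear in $S$.

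**Parallel Lower Bounds.** Revealing a few hidden layers per round goes back to Nemirovski (1994) in convex optimization; see also Bubeck et al. (2019). Hiding small correlations inside a tolerance is the statistical-query argument (Kearns, 1998). We combine these with the combination-lock MDP (see Kakade, 2003).

**Sets of Consistent Models.** Models that agree on the backups of given functions were studied by Grimm et al. (2020). We control such a set by compressed sensing (Candès et al., 2006) and extract a policy by robust dynamic programming (Iyengar, 2005). No sparsity of the MDP is assumed.

## 3 Parallel Policy Search with Spread Critics

An MDP has $S\ge3$ states, finitely many actions, rewards $r(s,a)\in[0,1]$ and transition rows $P_{sa}$. The discount $\gamma\in[1/2,1)$ is known, while $r$ and $P$ are not. Returns are multiplied by $1-\gamma$, so that values lie in $[0,1]$. We write $\|\cdot\|$ for the sup norm and $\mu f=\sum_s\mu(s)f(s)$. The backup of $v\in\mathbb R^S$ is
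$$(\mathcal Bv)(s,a)=(1-\gamma)r(s,a)+\gamma P_{sa}v .$$

There are $N$ learners and a chief. In each round, the chief gives each learner a *job* $(\pi,v,\lambda)$, where $\pi$ is a stationary stochastic policy, $v\in[0,1]^S$ and $\lambda\in[0,1]$. The learner reports a table $Q$ satisfying
$$\big\|Q-\mathcal B\big((1-\lambda)v+\lambda\,\pi Q\big)\big\|\le\delta,\qquad (\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).\tag{1}$$
Such a report is called *admissible*. The case $\lambda=0$ is one backup against a target critic $v$. The case $\lambda=1$ is a full evaluation of $\pi$, as in the analysis of P3S. Intermediate values give $\lambda$-returns.

Jobs may depend on all reports from earlier rounds and on random coins. After $T$ rounds the chief outputs a stationary policy $\hat\pi$. A scheme *succeeds* if $\|V^*-V^{\hat\pi}\|\le\varepsilon$ with probability at least $1/2$, for every MDP and every rule for choosing admissible reports.

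### 3.1 Theoretical Guarantee on the Number of Rounds

**Assumption 1.** With $\xi=H\delta$, we have $8\xi\le\varepsilon\le1/2$.

A change of size $\xi$ in the rewards can be hidden in the errors of (1). Thus Assumption 1 allows every attainable accuracy, up to a constant factor. It includes exact critics, for which $\xi=0$.

**Theorem 1.** *Under Assumption 1, there is a deterministic scheme, using only jobs with $\lambda=0$, that succeeds in*
$$T\le C\log^3(SH/\varepsilon)\cdot\min\Big\{H,\ 1+\sqrt{S/N}+(S\xi^2)^{1/3}\Big\}$$
*rounds, where $C$ is a universal constant.*

*Proof.* See Appendix A. ∎

In particular, $\widetilde O(\sqrt S)$ backups solve any MDP, although identifying its kernel takes order $S$ exact backups. With $S^{1/3}$ learners, $\widetilde O(S^{1/3})$ rounds suffice.

### 3.2 Implementation

To *back up* $w$ means to assign a job with $v=w$ and $\lambda=0$. The chief keeps the set $\mathcal C$ of MDPs for which all reports so far are admissible, and the set $X$ of their optimal value functions. Both sets shrink over time, and $V^*\in X$. Reports constrain each pair $(s,a)$ separately, so $\mathcal C$ is a product of compact sets $\mathcal C_{sa}$ of pairs (reward, row). The aim is to reach $\operatorname{diam}X\le\varepsilon$. Set
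$$k=\Big\lceil\min\{S,\ \sqrt{SN},\ (S/\xi)^{2/3}\}\Big\rceil,\qquad d=\lceil3S/k\rceil,\qquad K=1+128\,\xi\sqrt k ,$$
omitting the last entry of the minimum if $\xi=0$.

**Spreading the critics.** The population first backs up the vectors $(\mathbf 1\pm\sigma_i)/2$, for the $O(k\log S)$ sign vectors $\sigma_i$ of Lemma 1. Afterwards, two consistent rows can differ substantially only if their difference is spread over many states.

The rest of the search is sequential. For $D=1,\frac12,\frac14,\dots$, while $D>\varepsilon$, one *phase* reduces the bound on $\operatorname{diam}X$ from $D$ to $D/2$. Within a phase, let
$$h=\frac{D}{16H},\qquad \theta=\frac{D}{8K}.$$

**Soft guidance.** Let $\operatorname{pull}_E(u,q)$ be the vector whose entry $s$ is the point of $[u(s)-E,\,u(s)+E]$ nearest to $q(s)$. Let $\tau(f)$ be the $k$-th largest of the numbers $|f(s)|$. Given an estimate $v$ that has been backed up and a *guide* $q\in[0,1]^S$, define
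$$R(x)=\max\{\|x-v\|-\theta,\ \ \tau(x-q)-h,\ \ D/4\}.\tag{2}$$
The routine $\operatorname{Guide}(v,q)$ starts with $E=D/4$ and repeats the following steps.

1. Set $u(s)=\max\{0,\ \sup_{x\in X}[x(s)-R(x)-E]\}$ for every $s$.
2. Back up $w=\operatorname{pull}_E(u,q)$ and update $X$.
3. If $E=0$, return $w$. Otherwise replace $E$ by $\max\{0,E/2-h\}$.

Copying the guide would import its worst errors. The bounded pull lets the routine disregard the $k-1$ worst states of the guide.

**Choosing the guide.** At the start of a phase, $X$ lies in a box with sides at most $D$. On each side, fix a grid of at most $33H$ points that approximates the whole side within $h/4$.

For a list of states $J=(s_1,\dots,s_d)$, with repetitions allowed, an *expert* $e$ names two grid values $e_i,e_i'$ at each $s_i$. Its loss and its score are
$$\ell(q)=\max_{i\le d}\max\{|e_i-q(s_i)|,\ |e'_i-q(s_i)|\},\qquad \phi(q)=64^{\ell(q)/\theta}.$$
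Each pair $(J,e)$ also has a weight $W_t$ and a memory $B_t$. We suppress $(J,e)$ in the notation. The symbol $\mathbb E_J$ denotes the average over all $S^d$ lists.

Pick $q_0=v_0\in X$, back it up, and set $W_1=1$ and $B_0=\phi(q_0)$. For $t=1,\dots,t_0$, where $t_0=\lceil12d\log(33H)+300K\rceil$, do the following.

1. Choose $q_t\in[0,1]^S$ to minimize
$$\Psi_t(q)=\mathbb E_J\log\sum_eW_t\,\big(B_{t-1}/8+\phi(q)\big).$$
2. Set $B_t=B_{t-1}/8+\phi(q_t)$ and $v_t=\operatorname{Guide}(v_{t-1},q_t)$.
3. Call an expert *confirmed* if $\ell(v_t)<\ell(q_t)$, and *excused* if $\phi(q_t)\le B_t/8$. Set $W_{t+1}=W_t$ if either holds, and $W_{t+1}=W_t/8$ otherwise.

**Output.** After the last phase, solve
$$\underline v(s)=\max_a\min_{(r',p')\in\mathcal C_{sa}}\big[(1-\gamma)r'+\gamma p'\underline v\big]\tag{3}$$
and output a policy $\hat\pi$ that attains the maxima. The right side is a $\gamma$-contraction, so the solution exists and is unique.

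## 4 Optimality

### 4.1 Comparison to all parallel schemes

The next result allows every job in (1), including full policy evaluation.

**Theorem 2.** *There is a universal $c>0$ such that, under Assumption 1, every successful scheme satisfies*
$$T+1\ge\frac{c}{\log S}\min\Big\{H,\ \Big(\frac{S\xi^2}{\log(NS)}\Big)^{1/3}\Big\}.\tag{4}$$
*Every successful deterministic scheme also satisfies*
$$T+1\ge\frac{c}{\log S}\min\Big\{H,\ \Big(\frac{S^2\xi^2}{N\log(NS)}\Big)^{1/5}\Big\}.\tag{5}$$
*Both bounds hold already with two actions and a known reward that is nonzero at only one state.*

*Proof.* See Appendix B. ∎

For $\xi>0$, put $T^\star=(S\xi^2)^{1/3}$ and $N^\star=(S/\xi^4)^{1/3}$. Then
$$\sqrt{S/N}=T^\star(N^\star/N)^{1/2},\qquad (S^2\xi^2/N)^{1/5}=T^\star(N^\star/N)^{1/5}.$$
Substituting these into Theorems 1 and 2 gives the main conclusion.

**Corollary 1 (cube-root law).** *Under Assumption 1, for $N\ge N^\star$ and any number of actions $A\ge2$, the optimal number of rounds is*
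$$\widetilde\Theta\big(1+\min\{H,\,T^\star\}\big),$$
*with or without randomization. For $N\le N^\star$, deterministic schemes need $\widetilde\Omega(\min\{H,\,T^\star(N^\star/N)^{1/5}\})$ rounds.*

Consider constant $\xi$ and polynomial $N$. If $H\le S^{1/3}$, one learner is already optimal up to logarithms. If $H$ is polynomially larger, $S^{1/3}$ learners give the whole speed-up, and a polynomially smaller deterministic population cannot.

### 4.2 Comparison with schemes that spread only policies

Call a scheme *policy-only* if all of its jobs have $\lambda=1$. This covers policy iteration and policy mirror descent. It also covers the idealized forms of resetting and P3S, with the best learner and the guidance weight computed from the policies and reports. The usual combination-lock argument applies to all of them.

**Proposition 1.** *Under Assumption 1 with $\delta>0$, every successful policy-only scheme satisfies $T+1\ge c\min\{H,S\}/\log(NS/\delta)$.*

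*Proof.* See Appendix C. ∎

Table 1 collects the bounds. For long horizons, the gap between spreading policies and spreading critics is cubic.

**Table 1:** Rounds for constant $\xi$ and $H\ge S$.

| Scheme | Learners | Rounds |
|---|---|---|
| Value iteration (to approximate $V^*$) | 1 | $\widetilde O(H)$ |
| Chen et al. (2025), exact backups | 1 | $\widetilde O(S)$ |
| Any policy-only scheme | polynomial | $\widetilde\Omega(S)$ |
| Theorem 1 | 1 | $\widetilde O(S^{1/2})$ |
| Any deterministic scheme | 1 | $\widetilde\Omega(S^{2/5})$ |
| **Theorem 1** | $S^{1/3}$ | $\widetilde O(S^{1/3})$ |
| **Any scheme** | polynomial | $\widetilde\Omega(S^{1/3})$ |

## 5 Conclusion

We have determined, up to logarithmic factors, the number of rounds that a large population of inexact critics needs to solve a discounted MDP. The optimal scheme uses both spreading and soft guidance, but applies them to value functions.

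Two questions remain open. For $N<N^\star$, the deterministic exponent of $N^\star/N$ is only known to lie between $1/5$ and $1/2$, and randomized schemes may do better in that range. It is also unknown whether the cube-root law can be attained with polynomial computation.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary Steps

The first lemma is a standard consequence of restricted isometry.

**Lemma 1.** *For $1\le k\le S$ there are $m=O(k\log S)$ vectors $\sigma_i\in\{\pm1\}^S$ such that, for all $z\in\mathbb R^S$ and all sets $Z$ of at most $k$ states,*
$$\sum_{s\in Z}|z(s)|\le\tfrac1{16}\|z\|_1+2\sqrt k\,\max_i|\sigma_i\cdot z|.$$

*Proof.* Let $k'=\min\{S,48^2k\}$. By Baraniuk et al. (2008), there is a matrix $\Phi$ with $m=O(k'\log(eS/k'))$ rows $\sigma_i/\sqrt m$ such that $\frac12\|y\|_2\le\|\Phi y\|_2\le\frac32\|y\|_2$ for every $k'$-sparse $y$.

Split $z=z_0+z_1+\cdots$ into blocks of $k'$ coordinates, in decreasing order of magnitude. For $j\ge1$ we have $\|z_j\|_2\le\|z_{j-1}\|_1/\sqrt{k'}$, and no such blocks exist if $k'=S$. Hence
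$$\|z_0\|_2\le2\|\Phi z\|_2+3\sum_{j\ge1}\|z_j\|_2\le2\max_i|\sigma_i\cdot z|+\frac{\|z\|_1}{16\sqrt k}.$$
Finally, $\sum_{s\in Z}|z(s)|\le\sqrt k\,\|z_0\|_2$. ∎

From now on, the spreading stage is complete and we consider one phase, so $D>\varepsilon\ge8\xi$. Call a distribution *diffuse* if it gives mass at most $1/4$ to every set of at most $k$ states.

**Lemma 2.** *Let $x,y\in X$ and $\Delta=\|x-y\|\ge D/2$. Then at least one of the following holds.*

*(a) For every $w$ backed up so far, $\Delta\le\|x-w\|+\|y-w\|-2\theta$.*

*(b) There are diffuse distributions $\mu,\mu'$ such that, for every $w$ backed up so far, $\Delta\le\mu|x-w|+\mu'|y-w|-4h$.*

*Proof.* Take members of $\mathcal C$ with optimal values $x$ and $y$. By symmetry, assume $\Delta=x(s)-y(s)$ for some $s$. Let $a$ be optimal at $s$ in the first MDP, and let $(r,p)$ and $(r',p')$ be the data of the two MDPs at $(s,a)$. Both fit the same reports, so every backed-up $w$ satisfies
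$$|(1-\gamma)(r-r')+\gamma(p-p')w|\le2\delta.\tag{6}$$

Let $\nu=\min\{p,p'\}$ have mass $1-\alpha$. Write $p=\nu+\alpha\mu$ and $p'=\nu+\alpha\mu'$ with distributions $\mu,\mu'$. The Bellman equations and (6) give
$$
\begin{aligned}
\Delta&\le(1-\gamma)(r-r')+\gamma(px-p'y)\\
&\le2\delta+\gamma\big(p(x-w)-p'(y-w)\big)\\
&\le2\delta+\gamma(1-\alpha)\Delta+\gamma\alpha\big(\mu|x-w|+\mu'|y-w|\big).
\end{aligned}
$$
Since $(1-\gamma)\Delta-2\delta\ge D/(4H)$, it follows that $\alpha>0$ and
$$\Delta\le\mu|x-w|+\mu'|y-w|-\frac{D}{4H\alpha}.\tag{7}$$
If $\alpha\le K/H$, this implies (a).

Otherwise $\alpha>128\sqrt k\,\delta$. Apply (6) to $(\mathbf 1\pm\sigma_i)/2$ and subtract. This gives $|\sigma_i\cdot(p-p')|\le4\delta/\gamma\le8\delta$. The vectors $\alpha\mu$ and $\alpha\mu'$ are the positive and negative parts of $p-p'$. For $|Z|\le k$, Lemma 1 therefore yields
$$\alpha\mu(Z)+\alpha\mu'(Z)\le\alpha/8+16\sqrt k\,\delta\le\alpha/4.$$
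Both distributions are diffuse, and (7) with $\alpha\le1$ gives (b). ∎

We will use the following property of the pull twice.

**(P)** If a closed interval contains $q(s)$ and is within distance $E$ of $u(s)$, then it contains $\operatorname{pull}_E(u,q)(s)$.

Indeed, the interval meets $[u(s)-E,u(s)+E]$ at some point, and the pulled value lies between that point and $q(s)$.

**Lemma 3.** *Suppose that $\operatorname{diam}X\le D$ and that $v$ has been backed up. Then $\operatorname{Guide}(v,q)$ takes $O(\log H)$ rounds and returns a backed-up vector $v'\in[0,1]^S$ with $\|x-v'\|\le R(x)$ for every remaining $x\in X$.*

*Proof.* We show that, whenever step 1 begins,
$$\|x-y\|\le R(x)+R(y)+2E\qquad\text{for all }x,y\in X.\tag{8}$$
This holds initially because $R\ge D/4$ and $E=D/4$.

Assume (8). Then $y(s)-R(y)-E\le x(s)+R(x)+E$ for all $x,y\in X$. So the vector $u$ of step 1 lies in $[0,1]^S$ and satisfies
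$$\|x-u\|\le R(x)+E\qquad\text{for all }x\in X.\tag{9}$$
This step is the hyperconvexity of the sup norm (Aronszajn & Panitchpakdi, 1956). If $E=0$, then $w=u$ and (9) is the claim.

Suppose $E>0$ and fix $x\in X$. By (9), $\|x-w\|\le R(x)+2E$. At all but at most $k-1$ states we have $|x(s)-q(s)|\le\tau(x-q)\le R(x)+h$. At those states, (9) and (P) give $|x(s)-w(s)|\le R(x)+h$. Thus every diffuse $\mu$ satisfies
$$\mu|x-w|\le R(x)+h+E/2.\tag{10}$$

Now let $x,y$ remain in $X$ after $w$ is backed up, and suppose $\|x-y\|>R(x)+R(y)$. The right side is at least $D/2$, so Lemma 2 applies. Case (a), used with $v$, would give $\|x-y\|\le R(x)+R(y)$. So case (b) holds. Using it with $w$ and (10), we obtain
$$\|x-y\|\le R(x)+R(y)+E-2h.$$
Hence (8) holds with $\max\{0,E/2-h\}$ in place of $E$.

Finally, $E$ at least halves at each pass, and it becomes zero once $E\le2h=D/(8H)$. ∎

**Lemma 4.** *Let $\Psi_t^*=\Psi_t(q_t)$. Then $\Psi^*_{t+1}\le\Psi^*_t-\log(4/3)$.*

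*Proof.* Put $Z_J=\sum_eW_tB_t$, so that $\Psi^*_t=\mathbb E_J\log Z_J$. Let $a_J$ and $b_J$ be the sums of $W_t\phi(q_t)/Z_J$ over the confirmed and the unconfirmed experts, respectively. Then $a_J+b_J\le1$.

For small $\eta>0$, consider $q^\eta=\operatorname{pull}_\eta(q_t,v_t)\in[0,1]^S$. Every expert has $\ell(q^\eta)\le\ell(q_t)+\eta$. A confirmed expert has $\ell(q^\eta)\le\ell(q_t)-\eta$ as soon as $\eta\le\ell(q_t)-\ell(v_t)$. To see this, apply (P) to the intervals of radius $\ell(q_t)-\eta$ around the values it names.

There are finitely many experts. With $\kappa=(\log64)/\theta$, minimality of $q_t$ and the inequality $\log(1+y)\le y$ therefore give, for all small $\eta$,
$$0\le\Psi_t(q^\eta)-\Psi_t(q_t)\le\mathbb E_J\big[a_J(\exp(-\kappa\eta)-1)+b_J(\exp(\kappa\eta)-1)\big].$$
Dividing by $\eta$ and letting $\eta\to0$ shows that $\mathbb E_Ja_J\le\mathbb E_Jb_J$. Hence $\mathbb E_Ja_J\le1/2$.

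An unconfirmed expert is either excused or has its weight divided by 8. In both cases, $W_{t+1}\phi(q_t)\le W_tB_t/8$. It follows that
$$\sum_eW_{t+1}\big(B_t/8+\phi(q_t)\big)\le Z_J\big(\tfrac18+\tfrac18+a_J\big).$$
By Jensen's inequality, $\Psi^*_{t+1}\le\Psi_{t+1}(q_t)\le\Psi^*_t+\log(3/4)$. ∎

### A.2 Proof of Theorem 1

Lemma 4 makes the potential fall at a fixed rate. We now show that two distant value functions remaining in $X$ would prevent this.

**Proposition 2.** *A phase that starts with $\operatorname{diam}X\le D$ ends with $\operatorname{diam}X\le D/2$.*

*Proof.* Suppose that $x,x'$ remain in $X$ at the end of the phase and $\|x-x'\|>D/2$. Define
$$\rho_t=\max\{\|x-v_t\|,\|x'-v_t\|\},\qquad\tau_t=\max\{\tau(x-q_t),\tau(x'-q_t)\}.$$
Then $\rho_0\le D$, and $\rho_t>D/4$ for all $t$. By Lemma 3,
$$\rho_t\le\max\{\rho_{t-1}-\theta,\ \tau_t-h\}.$$
Unroll this recursion. For $t\ge8K=D/\theta$, the term $\rho_0-t\theta$ is not positive. So there is $j\in\{1,\dots,t\}$ with
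$$\rho_t\le\tau_j-h-(t-j)\theta.\tag{11}$$
The index $j$ does not depend on $J$.

For each $J$, let $e^*_J$ be the expert obtained by rounding $x$ and $x'$ to the grid on $J$. Its loss satisfies $\ell(v_t)\le\rho_t+h/4$.

There are at least $k$ states at which $x$ or $x'$ differs from $q_j$ by at least $\tau_j$. The fraction of lists that miss all of them is at most $(1-k/S)^d\le\exp(-3)$. For every other list, $e^*_J$ has $\ell(q_j)\ge\tau_j-h/4$, and (11) gives
$$\ell(v_t)<\ell(q_j)-(t-j)\theta.$$
If $j=t$, this expert is confirmed. If $j<t$ and it is not confirmed, then $\ell(q_t)\le\ell(v_t)$, and so
$$\phi(q_t)\le64^{-(t-j)}\phi(q_j)\le\tfrac18\,8^{-(t-j)}\phi(q_j)\le B_t/8.$$
In that case it is excused.

Thus, at each step $t\ge8K$, the expert $e^*_J$ loses weight for at most a fraction $\exp(-3)$ of the lists. Since $B_t\ge1$,
$$\Psi^*_{t_0}\ge\mathbb E_J\log W_{t_0}(J,e^*_J)\ge-\big(8K+\exp(-3)(t_0-1)\big)\log8.$$

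On the other hand, each list has at most $(33H)^{2d}$ experts, and each expert has $\ell(q_0)\le D$. Lemma 4 and $\Psi_1^*\le\Psi_1(q_0)$ give
$$\Psi^*_{t_0}\le2d\log(33H)+\log\tfrac98+8K\log64-(t_0-1)\log\tfrac43.$$
Since $\log\frac43-\exp(-3)\log8>0.18$ and $K\ge1$, the two bounds imply
$$0.18\,(t_0-1)\le2d\log(33H)+51K.$$
This contradicts the choice of $t_0$. ∎

*Proof of Theorem 1.* Initially $\operatorname{diam}X\le1$. By Proposition 2, $\operatorname{diam}X\le\varepsilon$ after $\lceil\log_2(1/\varepsilon)\rceil$ phases.

Choose a minimizer in (3) for every pair $(s,a)$. Since $\mathcal C$ is a product, these choices form a member of $\mathcal C$, and its optimal value is $\underline v$. Hence $\underline v\in X$ and $\underline v\ge V^*-\varepsilon$. The true MDP also lies in $\mathcal C$, so $\underline v\le\hat\pi\mathcal B\underline v$. Iterating this monotone contraction gives $V^{\hat\pi}\ge\underline v\ge V^*-\varepsilon$.

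The total number of rounds is
$$O\Big(1+\frac{k\log S}{N}+\Big(\frac Sk\log H+\xi\sqrt k\Big)\log H\,\log\frac1\varepsilon\Big).$$
The choice of $k$ gives
$$\frac kN\le2\sqrt{S/N},\qquad \frac Sk\le1+\sqrt{S/N}+(S\xi^2)^{1/3},\qquad \xi\sqrt k\le\sqrt2\,(S\xi^2)^{1/3}.$$
This proves the second bound in the minimum.

If $H$ is the smaller bound, omit the spreading stage and repeatedly back up the center of the bounding box of $X$. Inequality (7) does not use spreading. It shows that each such backup replaces $\operatorname{diam}X$ by at most $\max\{D/2,\ \operatorname{diam}X-D/(4H)\}$. A phase then takes at most $\lceil2H\rceil$ rounds, and the output rule is unchanged. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Hard MDPs

Suppose that (4) fails, or that the scheme is deterministic and (5) fails. Set
$$b=\lceil\log_2(32S^2)\rceil,\quad L=(T+1)b,\quad n=\Big\lfloor\frac{S-2}{2L}\Big\rfloor,\quad\alpha=\frac{16L}{H},\quad\eta=\frac{\delta}{2\alpha}=\frac{\xi}{32L}.$$
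Then $L$ is at most $c'$ times the minimum in the failed inequality, where $c'=O(c)$. For small $c$, this implies $\alpha\le1$, $L\le S/8$ and $S\xi\ge1$. Consequently $n\ge S/(4L)$ and $2^{-b}\le\eta$.

The states form layers $0,1,\dots,L$.

- Layer 0 has a good absorbing state with reward 1 and a bad absorbing state. All other rewards are zero, and unused states are absorbing.
- Each layer $i\ge1$ has $n$ pairs of states. The *label* of a pair says which of its two states is good and which of two actions is the *key* of that state. There are four labels.
- Let $\mu_i^+$ and $\mu_i^-$ be uniform on the good and bad states of layer $i$.
- A state in layer $i\ge1$ stays in place with probability $1-\alpha$ and otherwise jumps. The jump has law $\mu^+_{i-1}$ if the state is good and its key is played, and law $\mu^-_{i-1}$ in all other cases.

Any further actions can be copies of the first action.

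Bad states have value zero under every policy. A good state in layer $L$ has optimal value
$$\Big(\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}\Big)^L\ge1-\frac{L}{\gamma\alpha H}\ge\frac78.\tag{12}$$

Let $M$ be this MDP. Obtain $M_j$ from $M$ by making every jump from a layer $i>jb$ uniform on layer $i-1$. Then $M_j$ depends only on the labels of layers up to $jb$, and $M_{T+1}=M$.

In the *surrogate run*, each job of round $j$ is answered by the solution $Q$ of (1) in $M_j$ with zero error. By contraction, this solution is unique and has entries in $[0,1]$. We treat the output as one more job $(\hat\pi,0,1)$, in round $T+1$. There are at most $m=NL$ jobs in all. For each job, define
$$w=(1-\lambda)v+\lambda\,\pi Q\in[0,1]^S,\qquad g_i=\mu_i^+w-\mu_i^-w.$$
Call a job of round $j$ *active* at layer $i$ if $i>(j-1)b$.

**Lemma 5.** *Fix the coins of the scheme and the labels below layer $i$. Then the jobs active at layer $i$ are determined. For each of them, $g_i=\frac1n\sum_{u=1}^nY_u$, where $Y_u\in[-1,1]$ depends only on the label of pair $u$ of layer $i$. For a job of round $j$, the mean $\bar g_i$ under uniform labels satisfies $|\bar g_i|\le|g_{i-1}|/2$ if $i\le jb$, and $\bar g_i=0$ if $i>jb$.*

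*Proof.* The jobs of round $j$ depend only on the coins and the labels up to layer $(j-1)b$. Let $s^+,s^-$ be the good and bad states of pair $u$, and put $Y_u=w(s^+)-w(s^-)$.

If $i>jb$, then $w$ is already determined. Exchanging $s^+$ and $s^-$ changes the sign of $Y_u$, so its mean is zero.

If $i\le jb$, then $w$ is determined below layer $i$, because transitions never go upward. Subtracting the equations for $w(s^+)$ and $w(s^-)$ gives
$$Y_u=\frac{(1-\lambda)\big(v(s^+)-v(s^-)\big)+\lambda\gamma\alpha\,\pi(\text{key}\,|\,s^+)\,g_{i-1}}{1-\lambda\gamma(1-\alpha)}.$$
The first term of the numerator has mean zero, and $\pi(\text{key}\,|\,s^+)$ has mean $1/2$. The denominator is at least $\lambda\gamma\alpha$. ∎

Call the labels *balanced* if $|g_i-\bar g_i|\le\eta$ for every layer $i$ and every job active at $i$.

**Lemma 6.** *If the labels are balanced, then all surrogate reports are admissible in $M$, and $\|V^*-V^{\hat\pi}\|>1/2$.*

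*Proof.* Consider a job of round $j$. For $(j-1)b<i\le jb$ we have $|g_i|\le|g_{i-1}|/2+\eta$. Hence $|g_{jb}|\le2^{-b}+2\eta\le3\eta$. For $i>jb$ we have $|g_i|\le\eta$.

The MDPs $M$ and $M_j$ differ only in jumps from layers $i>jb$. There $M$ uses $\mu^+_{i-1}$ or $\mu^-_{i-1}$, while $M_j$ uses their average. The error in (1), measured in $M$, is therefore at most $\alpha|g_{i-1}|/2\le3\alpha\eta/2\le\delta$.

For the output job, $w=V^{\hat\pi}$ and $\mu_L^-w=0$. So $\mu_L^+V^{\hat\pi}=g_L\le3\eta<1/8$. Comparing with (12) proves the claim. ∎

### B.2 Proof of Theorem 2

*Randomized schemes.* Draw all labels independently and uniformly. By Lemma 5, Hoeffding's inequality and a union bound, they are unbalanced with probability at most $2mL\exp(-n\eta^2/2)$. Since (4) fails,
$$n\eta^2\ge\frac{S\xi^2}{4096L^3}\ge\frac{\log(NS)}{4096\,c'^3}.$$
For small $c$, the probability is thus at most $1/4$.

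Use the reporting rule that returns the surrogate table when it is admissible and the exact table otherwise. With balanced labels, the resulting run is the surrogate run, and the scheme fails by Lemma 6. Averaging over labels gives a fixed MDP on which the scheme fails with probability at least $3/4$. This proves (4).

*Deterministic schemes.* We choose balanced labels layer by layer, from the bottom. The reduction to few fractional variables follows Beck & Fiala (1981).

At layer $i$, assign to each pair a distribution on its four labels. For every active job, require $\sum_u\mathbb EY_u=n\bar g_i$. These conditions define a polytope by nonnegativity and at most $n+m$ equations. It contains the uniform assignment, so it has a vertex. A vertex has at most $n+m$ nonzero entries. Hence at most $m$ pairs have a nondegenerate distribution there.

Sample the labels independently from this vertex. For each active job, Hoeffding's inequality gives
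$$\Pr\Big(n|g_i-\bar g_i|>\sqrt{2m\log(4m)}\Big)\le\frac1{2m}.$$
So some labelling of layer $i$ avoids all these events. Since (5) fails, $L^5\le c'^5S^2\xi^2/(N\log(NS))$. For small $c$, this gives
$$n\eta\ge\frac{S\xi}{128L^2}\ge\sqrt{2NL\log(4NL)}.$$
The resulting labels are balanced, so the scheme fails by Lemma 6. This proves (5). ∎

## Appendix C. Proof of Proposition 1

Let $b=\lceil\log_2(4NS/\delta)\rceil$ and $L=(T+1)b$. If the bound fails for small $c$, then $L\le\min\{S-2,H/8\}$.

Take states $0,1,\dots,L$ and an absorbing sink, and make unused states absorbing. State 0 is absorbing with reward 1, and all other rewards are zero. Each state $i\ge1$ has an independent uniform key $z_i\in\{0,1\}$. The key leads to $i-1$, and the other action leads to the sink. Then $V^*(L)=\gamma^L\ge7/8$.

In round $j$, report the exact $Q^\pi$ of the chain in which both actions at all states above $jb$ lead to the sink. This report uses only $z_1,\dots,z_{jb}$. In the true chain, its error in (1) is
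$$\gamma V^\pi(jb)\le V^\pi(jb)\le\prod_{i=(j-1)b+1}^{jb}\pi(z_i|i).$$
The policies of round $j$ are independent of the keys in this product, so the product has mean $2^{-b}$. The same holds for $\hat\pi$, with $j=T+1$.

There are at most $NS$ policies in total. By Markov's inequality and a union bound, all the products are at most $\delta$ with probability at least $3/4$. On this event, every report is admissible and $V^{\hat\pi}(L)\le\delta<1/8$. As in Appendix B.2, replace any inadmissible report by the exact one and average over the keys. This gives a fixed MDP on which the scheme fails with probability at least $3/4$. ∎
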